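\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\V{\mathbb{V}}
\def\LL{\mathbb{L}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\F{\mathbb{F}}
\def\Lr{\mathrm{L}}
\def\Cr{\mathrm{C}}
\def\dd{\,\mathrm{d}}
\def\Dom{\mathfrak{D}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\J{\mathcal{J}}
\def\m{\mathfrak{m}}
\def\q{\mathfrak{q}}
\def\z{\mathfrak{z}}
\def\f{\boldsymbol{f}}
\def\g{\boldsymbol{g}}
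\def\h{\boldsymbol{h}}
\def\Id{\mathrm{Id}}

\title[Non-uniqueness of adjoint states for 3D critical CBFEs]{Non-uniqueness of adjoint states for the three-dimensional critical convective Brinkman--Forchheimer equations with rough controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study velocity tracking for the 3D critical convective Brinkman--Forchheimer equations on a bounded $\Cr^2$ domain. The controls lie in $\Lr^p(0,T;\LL^2)$, and the viscosity $\mu$ and the Forchheimer coefficient $\beta$ satisfy $4\beta\mu>1$. For every $p\geq1$ the state is unique and is a Lipschitz function of the control. We show that the adjoint state is unique for all controls if and only if $p\ge 4/3$, and that the tracking cost is then continuously differentiable. For $1\le p<4/3$ we construct a dense set of controls at which the adjoint system has an infinite-dimensional family of weak solutions in the class of Kinra and Cipriano. In this range, for a generic target, the cost is not continuously differentiable on any nonempty open set. The first-order necessary conditions hold for all $1<p<\infty$, but below $4/3$ there are admissible sets in which one control satisfies them for every target. For square-integrable controls, the construction shows that the adjoint system has a control-independent space-time $\Lr^r$ estimate only when $r\le10/3$.
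\end{abstract}

\maketitle

\section{Introduction}

Let $\Dom\subset\R^3$ be a bounded domain with $\Cr^2$ boundary, and let $T,\mu,\alpha,\beta>0$. We consider the critical convective Brinkman--Forchheimer equations (CBFEs)
\begin{equation}\label{cbf}
\left\{
\begin{aligned}
\partial_t\m-\mu\Delta\m+(\m\cdot\nabla)\m+\alpha\m+\beta|\m|^2\m+\nabla\pi&=\f,\quad \nabla\cdot\m=0&&\text{in }\Dom\times(0,T),\\
\m&=0&&\text{on }\partial\Dom\times(0,T),\\
\m(0)&=\m_0&&\text{in }\Dom,
\end{aligned}\right.
\end{equation}
in which the force $\f$ acts as a control. We write $\HH$ and $\V$ for the usual solenoidal subspaces of $\LL^2(\Dom)$ and $\HH^1_0(\Dom)$, and we abbreviate $\Lr^p(0,T;X)$ to $\Lr^pX$. The datum $\m_0\in\HH$ is arbitrary and fixed. With $\cP$ the Leray projection and $\A$ the Stokes operator, the adjoint system is
\begin{equation}\label{adj}
-\q'+\mu\A\q+\alpha\q+\cP\Big[-(\m\cdot\nabla)\q+\sum_{i=1}^3\q_i\nabla\m_i+\beta|\m|^2\q+2\beta(\m\cdot\q)\m\Big]=\cP\h,\qquad \q(T)=0 .
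\end{equation}

In two dimensions, finite-energy solutions of the linearized and adjoint systems belong to $\Lr^4\LL^4$. They can therefore be tested against each other, and optimality conditions follow \cite{Mohan}. On the three-dimensional torus, strong solutions exist globally when $4\beta\mu\geq1$ \cite{HR}, and a maximum principle based on strong solutions is proved in \cite{GM26} for $2\beta\mu\geq1$. For no-slip boundary conditions and absorption stronger than cubic, regularity was obtained in \cite{KZ} for time-independent forces and in \cite{SZ} for forces in $\Lr^2\LL^2$.

Kinra and Cipriano \cite{KC} treat \eqref{cbf} with $2\beta\mu>1$ and controls in $\Lr^2\LL^2$. They observe that in three dimensions the energy estimate gives only
\begin{equation}\label{class}
\q\in\Lr^\infty\HH\cap\Lr^2\V,\qquad |\m|\q\in\Lr^2\LL^2,
\end{equation}
which falls short of $\Lr^4\LL^4$. Following Arada \cite{Arada}, they avoid differentiating the control-to-state map, and obtain first-order conditions involving \emph{some} solution of \eqref{adj} in the class \eqref{class}. Uniqueness of this solution and differentiability are not established there.

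The Lipschitz and adjoint estimates of \cite{KC} involve nothing beyond the energy norms of the state, so they make sense for much rougher controls. One might hope that the weight in \eqref{class} makes up for the missing $\Lr^4\LL^4$ bound, and that the whole first-order theory holds at the energy level. We show that this is false, however large $\beta\mu$ is, and we find the time integrability of the control at which it becomes true. The following assumption, weaker than that of \cite{KC}, is in force throughout.

\begin{hypothesis}\label{hyp}
The coefficients satisfy $4\beta\mu>1$.
\end{hypothesis}

\subsection*{Main results}
Every $\f\in\Lr^1\HH+\Lr^2\V'$ has a unique state $\m=S(\f)$, and $S$ is globally Lipschitz (Proposition \ref{lip}). For a target $\m_d\in\Lr^2\LL^2$, an exponent $1\le p<\infty$ and $\lambda\geq0$, put
\[
\J_0(\f)=\frac12\int_0^T\|S(\f)-\m_d\|_2^2\dd t,\qquad
\J(\f)=\J_0(\f)+\frac\lambda p\int_0^T\|\f\|_2^p\dd t .
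\]
An \emph{adjoint state of $\f$} is a weak solution of \eqref{adj} in the class \eqref{class}, with $\m=S(\f)$ and $\h=\m-\m_d$ (Definition \ref{defadj}). Our principal result is the following example.

\begin{theorem}\label{thmA}
Assume Hypothesis \ref{hyp}. There is a countable set $\mathcal E\subset\Lr^2\V'$, which is a dense subset of $\Lr^p\HH$ for every $1\le p<4/3$, such that each $\f\in\mathcal E$ has the following properties.
\begin{enumerate}
\item[(i)] For every target, the adjoint states of $\f$ form an infinite-dimensional affine space.
\item[(ii)] For some $\g\in\Lr^\infty\HH$, the quotients $\rho^{-1}(S(\f+\rho\g)-S(\f))$ have no limit in $\Cr([0,T];\HH)$ as $\rho\downarrow0$.
\item[(iii)] For every target outside a closed affine hyperplane depending on $\f$, there are two sequences of controls in $\Lr^\infty\HH$, both tending to $\f$ in $\Lr^p\HH$ for all $p<4/3$, whose (unique) adjoint states converge in $\Lr^2\HH$ to different adjoint states of $\f$.
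\end{enumerate}
Moreover, for a dense $G_\delta$ set of targets and every $1\le p<4/3$, there is no nonempty open subset of $\Lr^p\HH$ on which $\J_0$ is of class $\Cr^1$.
\end{theorem}

By (iii), uniqueness cannot be recovered by keeping only the limits of classical adjoint states. Each $\f\in\mathcal E$ is singular at a single time $t_*$, where
\begin{equation}\label{log}
\|\f(t)\|_2\le C|t-t_*|^{-3/4}\big(1+\big|\log|t-t_*|\big|\big)^{70}.
\end{equation}
Thus it misses $\Lr^{4/3}\HH$ only by a power of a logarithm. The exponent $4/3$ is optimal.

\begin{theorem}\label{thmB}
Assume Hypothesis \ref{hyp} and let $4/3\le p<\infty$. For $\f\in\Lr^p\HH$ and $\h\in\Lr^2\LL^2$, system \eqref{adj} with $\m=S(\f)$ has exactly one weak solution. The map $S:\Lr^p\HH\to\Cr([0,T];\HH)\cap\Lr^2\V$ is G\^ateaux differentiable. For every target, $\J_0\in\Cr^1(\Lr^p\HH)$, and $\J_0'(\f)$ is the adjoint state of $\f$.
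\end{theorem}

The optimality conditions of \cite{KC} persist below the threshold, but they may then say nothing about the cost. Write $\f^\star(t)=\|\f(t)\|_2^{p-2}\f(t)$, with $\f^\star(t)=0$ where $\f(t)=0$.

\begin{theorem}\label{thmC}
Assume Hypothesis \ref{hyp} and let $1<p<\infty$.
\begin{enumerate}
\item[(i)] If $\f$ minimizes $\J$ over a convex set $\mathcal F_{ad}\subset\Lr^p\HH$, then some adjoint state $\q$ of $\f$ satisfies
\begin{equation}\label{VI}
\int_0^T(\boldsymbol v-\f,\q+\lambda\f^\star)\dd t\geq0\qquad\text{for all }\boldsymbol v\in\mathcal F_{ad}.
\end{equation}
\item[(ii)] Let $p<4/3$, $\f\in\mathcal E$ and $l\geq1$. For all $(\g_1,\dots,\g_l)$ in a dense open subset of $(\Lr^2\HH)^l$, the following holds with $\mathcal F_{ad}=\{\f+\sum_i\theta_i\g_i:|\theta_i|\le1\}$. For every target and every $\lambda\geq0$, some adjoint state of $\f$ satisfies \eqref{VI}. Yet, for each target and all large $\lambda$, the cost $\J$ decreases at a linear rate along an admissible segment starting at $\f$.
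\end{enumerate}
\end{theorem}

The construction also gives a lower bound for square-integrable controls. The energy estimate yields $\|\q\|_{\Lr^{10/3}\LL^{10/3}}\le C\|\h\|_{\Lr^2\LL^2}$ with $C$ independent of the control. The exponent $10/3$ cannot be raised, and in particular it cannot be raised to $4$.

\begin{theorem}\label{thmD}
Assume Hypothesis \ref{hyp}. There are a fixed $\h\in\Lr^\infty\HH$ and, for all large $R$, controls $\f_R$ with $\|\f_R\|_{\Lr^2\HH}\le R$, such that the weak solution $\q_R$ of \eqref{adj} with $\m=S(\f_R)$ satisfies
\[
\|\q_R\|_{\Lr^r\LL^r}\geq c_r\,R^{3-10/r}(\log R)^{-210}\qquad\text{for }10/3<r<\infty,
\]
where $c_r>0$ does not depend on $R$.
\end{theorem}

Let us describe the mechanism. We make the state very large on a grid of thin walls. For the linearized flow, the cubic damping makes these walls almost impermeable, and the pressure then projects a perturbation onto the fields that circulate between them. If the walls are moved in $n$ small steps along a suitable path, a vortex follows them with an error $O(1/n)$. We find an explicit path that returns the vortex to its original shape at half its original size. The force needed grows only polynomially in $n$, while halving the scale gains a fixed factor in $\Lr^p\HH$ when $p<4/3$. So the operation can be repeated infinitely often, and the energy of the perturbation collapses to a point.

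Several of these ideas have a history. Dragging a vector by frequent projections is the Zeno effect of quantum mechanics \cite{MS,AV}, and the change of scale is a holonomy in the sense of \cite{Simon}. Concatenating rescaled blocks to produce non-uniqueness for a linear equation follows Depauw \cite{Depauw}. For the Navier--Stokes equations, forces at the same scaling threshold produce non-unique \emph{states} \cite{ABC}, and dense sets of singular forces are obtained in \cite{CCN} by inserting a rescaled solution into a regular one. Here the state equation remains well posed, and only its linearization degenerates. The proof of Theorem \ref{thmB} uses a fractional version of the differentiation in time employed in \cite{KZ}.

\subsection*{Organization of the paper}
Section \ref{s2} fixes notation and collects estimates for the linearized operator. Section \ref{s3} concerns the state equation, including its regularity for $p=4/3$. Section \ref{s4} treats the linearized and adjoint systems and proves Theorem \ref{thmB}. The change of scale is constructed in Section \ref{s5}. Theorems \ref{thmA}, \ref{thmC} and \ref{thmD} are proved in Section \ref{s6}.

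\section{Mathematical Formulation}\label{s2}

\subsection{Functional setting}
Let $\mathcal V$ be the space of divergence-free fields in $\Cr_c^\infty(\Dom;\R^3)$. Its closures in $\LL^2$ and $\HH^1_0$ are $\HH$ and $\V$, and $\|\z\|_\V=\|\nabla\z\|_2$. We write $(\cdot,\cdot)$ for the $\LL^2$ product and $\langle\cdot,\cdot\rangle$ for dualities. Put
\[
\X=\Cr([0,T];\HH)\cap\Lr^2\V,\qquad\F=\Lr^1\HH+\Lr^2\V',\qquad\Y_r=\Lr^2\V\cap\Lr^4\LL^r\quad(r=3,4).
\]
The dual of $\F$ is $\Lr^\infty\HH\cap\Lr^2\V$, and this space embeds in $\Y_3$. We use the standard chain rule, which is proved by mollification in time (compare \cite[Chapter II, Theorem 1.8]{CV}):
\begin{equation}\label{chain}
\z\in\Lr^\infty\HH\cap\Y_r,\quad \z'\in\Y_r'+\Lr^1\HH\quad\Longrightarrow\quad\z\in\X,\quad \tfrac{\mathrm d}{\mathrm dt}\|\z\|_2^2=2\langle\z',\z\rangle .
\end{equation}

\subsection{Linear and nonlinear operators}
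The Stokes operator has domain $\mathrm D(\A)=\V\cap\HH^2\subset\LL^\infty$. Set $\Lambda=\mu\A+\alpha$. By interpolation, $\mathrm D(\Lambda^{1/4})=[\HH,\V]_{1/2}\subset\LL^3$. For $u,\z,\q\in\V$, let
\[
\langle\B(u,\z),\q\rangle=\int_\Dom(u\cdot\nabla)\z\cdot\q\dd x=-\langle\B(u,\q),\z\rangle,
\]
and define $\cN(u)=\B(u,u)+\beta\cP(|u|^2u)$. The derivative of $\cN:\V\to\V'$ is given by
\[
\langle\cN'(u)\z,\q\rangle=-\langle\B(u,\q),\z\rangle-\langle\B(\z,\q),u\rangle+\beta\int_\Dom\big(|u|^2\z\cdot\q+2(u\cdot\z)(u\cdot\q)\big)\dd x .
\]
H\"older's inequality gives
\begin{align}
|\langle\cN'(u)\z,\q\rangle|&\le\||u|\z\|_2\big(2\|\q\|_\V+3\beta\||u|\q\|_2\big),\label{N1}\\
\|\cN'(u)-\cN'(v)\|_{\V\to\V'}&\le C(1+\|u\|_4+\|v\|_4)\|u-v\|_4.\label{N2}
\end{align}

\subsection{Linearized operator}
Define
\[
\cL_u=\Lambda+\cN'(u),\qquad[\z]_u^2=\|\z\|_\V^2+\||u|\z\|_2^2 .
\]
System \eqref{adj} then reads $-\q'+\cL_\m^*\q=\cP\h$, $\q(T)=0$.

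\begin{lemma}
There are $c_0,C>0$, independent of $u\in\V$, such that
\begin{equation}\label{coer}
\langle\cL_u\z,\z\rangle\geq c_0[\z]_u^2,\qquad|\langle\cL_u\z,\q\rangle|\le C[\z]_u[\q]_u\qquad(\z,\q\in\V).
\end{equation}
The operators $-\cL_u$ and $-\cL_u^*$ generate contraction semigroups on $\HH$, and
\begin{equation}\label{smooth}
\big\||u|\,e^{-t\cL_u^*}\psi\big\|_2\le Ct^{-1/2}\|\psi\|_2\qquad(t>0,\ \psi\in\HH).
\end{equation}
\end{lemma}

\begin{proof}
We have $\langle\cL_u\z,\z\rangle\geq\mu\|\z\|_\V^2-\|\z\|_\V\||u|\z\|_2+\beta\||u|\z\|_2^2$. This quadratic form is positive definite by Hypothesis \ref{hyp}. The upper bound in \eqref{coer} follows from \eqref{N1} and the Poincar\'e inequality.

By \eqref{coer}, the complexified form of $\cL_u^*$ is closed and takes its values in a sector with vertex $0$ and half-angle less than $\pi/2$. The sector does not depend on $u$. An m-sectorial operator with vertex $0$ generates a contraction semigroup, and the bound $\|\cL_u^*e^{-t\cL_u^*}\|\le C/t$ holds with $C$ depending only on the angle \cite[Chapters VI and IX]{Kato}. For $\q=e^{-t\cL_u^*}\psi$ we obtain $c_0[\q]_u^2\le(\cL_u^*\q,\q)\le Ct^{-1}\|\psi\|_2^2$.
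\end{proof}

\section{State equation}\label{s3}

\subsection{Weak solutions and Lipschitz estimates}

\begin{definition}
Let $\f\in\F$. A \emph{weak solution} of \eqref{cbf} is a function $\m\in\X\cap\Lr^4\LL^4$ such that $\m(0)=\m_0$ and $\m'+\Lambda\m+\cN(\m)=\f$ as $\V'$-valued distributions.
\end{definition}

The next result is the Lipschitz estimate of \cite{KC}, written for our coefficients and forces.

\begin{proposition}\label{lip}
Each $\f\in\F$ has a unique weak solution $S(\f)$. With $C$ independent of $T$ and $\m_0$,
\begin{equation}\label{lipest}
\|S(\f_1)-S(\f_2)\|_\X^2+\|S(\f_1)-S(\f_2)\|_{\Lr^4\LL^4}^4\le C\|\f_1-\f_2\|_\F^2 .
\end{equation}
\end{proposition}

\begin{proof}
The difference $v=\m_1-\m_2$ of two weak solutions satisfies
\[
v'+\int_0^1\cL_{\m_2+\theta v}\,v\dd\theta=\f_1-\f_2 .
\]
Test with $v$, and use \eqref{chain}, \eqref{coer} and $\int_0^1|\m_2+\theta v|^2\dd\theta\geq|v|^2/12$. This proves \eqref{lipest} and uniqueness. For $\f\in\Lr^2\HH$, the Galerkin method gives a solution in $\Lr^\infty\HH\cap\Y_4$ with no condition on the coefficients (see \cite{AO}), and it lies in $\X$ by \eqref{chain}. Since $\Lr^2\HH$ is dense in $\F$, estimate \eqref{lipest} extends existence to $\F$.
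\end{proof}

\subsection{Regularity at the critical exponent}

\begin{proposition}\label{reg}
Let $\m=S(\f)$ and $0<\tau<T$. If $\f\in\Lr^{4/3}\HH$, then $\m\in\Lr^4(\tau,T;\V)$. If $\f\in\Lr^2\HH$, then also $\m\in\Lr^2(\tau,T;\mathrm D(\A))$.
\end{proposition}

\begin{proof}
\textit{Step 1: Reduction to the real line.}
After decreasing $\tau$, we may assume that $\m(\tau)\in\V$. For $t<\tau$, replace $\m$ by $\chi(t)e^{-(\tau-t)\A}\m(\tau)$, where $\chi\in\Cr_c^\infty(\R)$ and $\chi(\tau)=1$. This function belongs to $\Lr^\infty\V\cap\Lr^2\mathrm D(\A)$ and has its derivative in $\Lr^2\HH$, so its force is in $\Lr^2\HH$. For $t>T$, continue $\m$ with zero force. Now $\m$ solves the equation on $\R$, vanishes near $-\infty$, and has a compactly supported force $\f\in\Lr^{4/3}(\R;\HH)$. In Steps 1--3 all time norms are taken over $\R$.

Fix $\varepsilon>0$ and $\f^\flat\in\Cr_c^\infty(\R;\HH)$ with $\|\f-\f^\flat\|_{\Lr^{4/3}\HH}<\varepsilon$. By mollification of $\f$, \eqref{lipest} and Fatou's lemma, it suffices to bound $\|\m\|_{\Lr^4\V}$ in terms of $\f^\flat$ and $\varepsilon$ when $\f\in\Cr_c^\infty(\R;\HH)$. Write $\delta_\eta v=v(\cdot+\eta)-v$. For such $\f$, estimate \eqref{lipest} gives $\m\in\Lr^2\V$ and $\|\delta_\eta\m\|_{\Lr^2\V}=O(\eta)$. Hence $\m\in\mathrm H^1(\R;\V)$, and $\|\m\|_{\Lr^4\V}$ is finite.

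\smallskip\noindent\textit{Step 2: The rough part of the force.}
For a Hilbert space $X$ and $v\in\Lr^2X$, the Sobolev inequality in time reads
\begin{equation}\label{sob}
\|v\|_{\Lr^4X}^2\le C\int_\R|\xi|^{1/2}\|\widehat v(\xi)\|_X^2\dd\xi=C'\int_0^\infty\|\delta_\eta v\|_{\Lr^2X}^2\frac{\mathrm d\eta}{\eta^{3/2}} .
\end{equation}
By duality, $\g=\f-\f^\flat$ satisfies $\int|\xi|^{-1/2}\|\widehat\g\|_2^2\dd\xi\le C\varepsilon^2$. Let $w$ solve $w'+\Lambda w=\g$ and vanish near $-\infty$, so that $\widehat w=(i\xi+\Lambda)^{-1}\widehat\g$. For $\nu>0$,
\[
\frac{|\xi|^{1/2}\nu+|\xi|\nu^{1/2}}{\xi^2+\nu^2}\le2|\xi|^{-1/2}.
\]
Apply \eqref{sob} to $w$ with $X=\V$, and to $\delta_\eta w$ with $X=\mathrm D(\Lambda^{1/4})$. The spectral theorem then gives
\begin{equation}\label{west}
\|w\|_{\Lr^4\V}^2+\int_0^\infty\|\delta_\eta w\|_{\Lr^4\LL^3}^2\frac{\mathrm d\eta}{\eta^{3/2}}
\le C\int_\R\Big(|\xi|^{1/2}\|\Lambda^{1/2}\widehat w\|_2^2+|\xi|\,\|\Lambda^{1/4}\widehat w\|_2^2\Big)\mathrm d\xi\le C\varepsilon^2 .
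\end{equation}

\smallskip\noindent\textit{Step 3: Time differences.}
Put $v=\delta_\eta(\m-w)$ and $\m_\theta=\m+\theta\delta_\eta\m$. Then
\[
v'+\int_0^1\cL_{\m_\theta}v\dd\theta=\delta_\eta\f^\flat-\int_0^1\cN'(\m_\theta)\delta_\eta w\dd\theta .
\]
By \eqref{N1}, $|\langle\cN'(\m_\theta)\delta_\eta w,v\rangle|\le C\|\m_\theta\|_6\|\delta_\eta w\|_3[v]_{\m_\theta}$. Testing with $v$ and using \eqref{coer}, we find
\[
\|\delta_\eta(\m-w)\|_{\Lr^2\V}\le C\|\delta_\eta\f^\flat\|_{\Lr^2\HH}+C\|\m\|_{\Lr^4\V}\|\delta_\eta w\|_{\Lr^4\LL^3}.
\]
Together with \eqref{sob} and \eqref{west}, this yields
\[
\|\m\|_{\Lr^4\V}\le C(\f^\flat)+C\varepsilon+C\varepsilon\|\m\|_{\Lr^4\V},
\]
where the constant multiplying $\varepsilon$ depends only on $\Dom$ and the coefficients. Taking $\varepsilon$ small proves the first assertion.

\smallskip\noindent\textit{Step 4: Square-integrable forces.}
Since $\||u|^2u\|_2\le C\|u\|_\V^3$, the usual Navier--Stokes estimate
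\[
\tfrac{\mathrm d}{\mathrm dt}\|u\|_\V^2+\mu\|\A u\|_2^2\le C\|u\|_\V^6+C\|\f\|_2^2
\]
holds for Galerkin approximations and for strong solutions. It gives a local strong solution starting from $\m(\tau)\in\V$, which equals $\m$ by uniqueness. As $\|\m\|_\V^4\in\Lr^1(\tau,T)$, Gronwall's inequality continues it up to $T$.
\end{proof}

\section{Linearized and adjoint systems}\label{s4}

\subsection{Weak solutions of the adjoint system}
Let $\mathcal Z$ be the space of functions in $\Cr^1([0,T];\V)$ that vanish near $t=0$.

\begin{definition}\label{defadj}
Let $\m\in\Y_4$ and $\h\in\Lr^2\LL^2$. A \emph{weak solution} of \eqref{adj} is a function $\q$ with
\[
E_\m(\q):=\|\q\|_{\Lr^\infty\HH}^2+\int_0^T[\q]_\m^2\dd t<\infty
\]
such that
\begin{equation}\label{weak}
\int_0^T\langle\z'+\cL_\m\z,\q\rangle\dd t=\int_0^T(\h,\z)\dd t\qquad\text{for all }\z\in\mathcal Z .
\end{equation}
\end{definition}

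By \eqref{N2}, $\cL_\m\z\in\Lr^2\V'$ for $\z\in\mathcal Z$. Since $[\z]_\m\le\|\z\|_\V+\|\m\|_4\|\z\|_4$, estimate \eqref{coer} shows that a weak solution has $\q'\in\Y_4'=\Lr^2\V'+\Lr^{4/3}\LL^{4/3}$. It is therefore weakly continuous in $\HH$, and \eqref{weak} forces $\q(T)=0$. This is the solution class of \cite{KC}.

\begin{lemma}\label{comp}
Let $\m_n,\m\in\Y_4$, with $\m_n\to\m$ in $\Lr^4\LL^4$, and let $\h_n\to\h$ in $\Lr^2\LL^2$. Let $\q_n$ be weak solutions for $(\m_n,\h_n)$ with $\sup_nE_{\m_n}(\q_n)<\infty$. Then a subsequence converges in $\Lr^r\HH$, for all $r<\infty$, to a weak solution $\q$ for $(\m,\h)$, and $E_\m(\q)\le\liminf E_{\m_n}(\q_n)$. Moreover, every pair $(\m,\h)$ has a weak solution with
\begin{equation}\label{apriori}
E_\m(\q)\le C_1\|\h\|_{\Lr^2\LL^2}^2,
\end{equation}
where $C_1$ does not depend on $\m$.
\end{lemma}

\begin{proof}
The derivatives $\q_n'$ are bounded in $\Lr^{4/3}\V'$. The Aubin--Lions lemma and the bound in $\Lr^\infty\HH$ give the strong convergence. By \eqref{N2}, $\cL_{\m_n}\z\to\cL_\m\z$ in $\Lr^2\V'$ for $\z\in\mathcal Z$, so \eqref{weak} passes to the limit. The bound on $E_\m(\q)$ follows from weak lower semicontinuity and Fatou's lemma.

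If $\m\in\Cr([0,T];\V)$, Lions' theorem for bounded coercive forms provides a solution, and \eqref{coer} gives \eqref{apriori}. A general $\m$ is a limit of such functions in $\Lr^4\LL^4$.
\end{proof}

\subsection{Intervals of regularity}

\begin{lemma}\label{prop}
Suppose that $\m\in\Lr^4(t_1,t_2;\V)$, and take all time norms over $(t_1,t_2)$. Let $\z,\q\in\Lr^\infty\HH\cap\Lr^2\V$ be such that $\g=\z'+\cL_\m\z$ and $\h=-\q'+\cL_\m^*\q$ belong to $\F$. Then $\z$ and $\q$ are continuous in $\HH$, they satisfy their energy identities, and
\begin{equation}\label{dual}
\tfrac{\mathrm d}{\mathrm dt}(\z,\q)=\langle\g,\q\rangle-\langle\h,\z\rangle .
\end{equation}
The initial value problem for $\z$ and the terminal value problem for $\q$ are uniquely solvable in this class. The homogeneous problems are solved by contractions $U(t,s)$ of $\HH$ and by their adjoints, and
\begin{equation}\label{duh}
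\|U(t,s)\psi-\psi\|_2\le\int_s^t\|\cL_{\m(t')}\psi\|_2\dd t'\qquad(\psi\in\mathcal V).
\end{equation}
\end{lemma}

\begin{proof}
Now $[\z]_\m\le\|\z\|_\V+\|\m\|_6\|\z\|_3$. By \eqref{coer}, both $\cL_\m$ and $\cL_\m^*$ map $\Y_3$ boundedly into $\Y_3'$. Thus \eqref{chain} applies, and polarization gives \eqref{dual}. Coercivity yields uniqueness, existence by the Galerkin method, and the bound $\|\z(t)\|_2\le\|\z(s)\|_2+\int_s^t\|\g\|_2$ when $\g\in\Lr^1\HH$. Applying this bound to $U(\cdot,s)\psi-\psi$ gives \eqref{duh}.
\end{proof}

\subsection{Proof of Theorem \ref{thmB}}
Let $\f\in\Lr^{4/3}\HH$ and $\m=S(\f)$. By Proposition \ref{reg}, Lemma \ref{prop} applies on every interval $(\tau,T)$. Hence \eqref{weak} has at most one solution in $\Lr^\infty\HH\cap\Lr^2\V$. Lemma \ref{comp} gives existence.

Since $\Lr^\infty\HH\cap\Lr^2\V$ is the dual of $\F$, this uniqueness and the Hahn--Banach theorem show that $\{\z'+\cL_\m\z:\z\in\mathcal Z\}$ is dense in $\F$. Let $\g=\z'+\cL_\m\z$ belong to this subspace. By \eqref{N2}, $\m+\rho\z$ is the state of a force $\f+\rho\g+O(\rho^2)$, with the remainder measured in $\Lr^2\V'$. Estimate \eqref{lipest} gives
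\[
\rho^{-1}(S(\f+\rho\g)-S(\f))\to\z\quad\text{in }\X .
\]
These quotients are Lipschitz in $\g$, uniformly in $\rho$. They therefore converge for every $\g\in\F$, and the limit is a bounded linear map $S'(\f):\F\to\X$. By density, \eqref{weak} becomes
\begin{equation}\label{dualS}
\int_0^T(\h,S'(\f)\g)\dd t=\int_0^T\langle\g,\q\rangle\dd t\qquad(\g\in\F).
\end{equation}
Taking $\h=\m-\m_d$ identifies the G\^ateaux derivative of $\J_0$ with the adjoint state. By \eqref{lipest}, Lemma \ref{comp} and uniqueness, the adjoint state is a continuous function from $\Lr^p\HH$ to $\Lr^{p/(p-1)}\HH$. Hence $\J_0$ is of class $\Cr^1$. \qed

\begin{remark}\label{ident}
If $\g$ vanishes on some interval $(0,t_0)$, then $S'(\f)g$ vanishes there, and on $(t_0,T)$ it is the solution of $\z'+\cL_\m\z=\g$, $\z(t_0)=0$. Indeed, by \eqref{dual} this solution also satisfies \eqref{dualS} for every $\h$.
\end{remark}

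\section{Transport of vortices by the damping term}\label{s5}

\subsection{A path of elliptic vortices}
For $y\in\R^3$, put
\[
y^\perp=(-y_2,y_1,0),\qquad I(y)=(I_1,I_2)=(y_1^2+y_2^2,\;y_3).
\]
The level sets of $I$ with $I_1>0$ are circles about the vertical axis. A bar denotes the average over such a circle. For a profile $k\in\Cr_c^\infty((0,\infty)\times\R)$ and a matrix $F$ with $\det F>0$, define the field $\Phi_F[k]$ by
\[
\Phi_F[k](Fy)=c_F\,k(I(y))\,Fy^\perp,\qquad c_F^{-2}=\tfrac12\det F\,\big(|Fe_1|^2+|Fe_2|^2\big).
\]
This field is smooth, compactly supported, divergence free, and tangent to the ellipses $F\{I=\mathrm{const}\}$. The normalization gives
\begin{equation}\label{norm}
\|\Phi_F[k]\|_2^2=\int_{\R^3}k(I)^2I_1\dd y,\qquad\Phi_{\ell\,\Id}[k](x)=\ell^{-3/2}\Phi_\Id[k](x/\ell).
\end{equation}

\begin{lemma}\label{path}
There is a smooth path $F(s)$, $0\le s\le1$, of matrices with positive determinant, joining $\Id$ and $\frac12\Id$, with the following property. For every $k$ and $s$, the field $\partial_s\Phi_{F(s)}[k]$ has zero circulation along each ellipse $F(s)\{I=\mathrm{const}\}$.
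\end{lemma}

\begin{proof}
For any smooth path, set $L=F^{-1}\dot F$, $\gamma=\dot c_F/c_F$ and $\phi=\Phi_F[k]$. At a fixed point $x=Fy$ we have $\dot y=-Ly$, so
\begin{equation}\label{dphi}
\partial_s\phi=c_FF\Big[k\big(\gamma y^\perp+Ly^\perp-(Ly)^\perp\big)-\sum_{i=1}^2\partial_ik\,(\nabla I_i\cdot Ly)\,y^\perp\Big].
\end{equation}
The circulation equals $2\pi\,\overline{\partial_s\phi\cdot Fy^\perp}$. We claim that it vanishes provided that
\begin{equation}\label{hor}
\overline{|Fy^\perp|^2\,(\nabla I_i\cdot Ly)}=0\qquad(i=1,2).
\end{equation}
Indeed, $F(\gamma y^\perp+Ly^\perp-(Ly)^\perp)\cdot Fy^\perp$ is a quadratic form in $y$ that vanishes on the vertical axis. Its average is therefore $\kappa I_1$, for a number $\kappa=\kappa(s)$. Under \eqref{hor}, the circulation is $2\pi c_F\kappa kI_1$. Since $\|\phi\|_2$ is constant by \eqref{norm},
\[
0=(\partial_s\phi,\phi)=\kappa\,c_F^2\det F\int k^2I_1\dd y .
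\]
Thus $\kappa=0$, which proves the claim. We now give two kinds of paths that satisfy \eqref{hor}.

\smallskip\noindent\textit{Shears.}
Let $F(s)=F_0(\Id+sE_{ij})$, where $E_{ij}$ is a matrix unit and exactly one of $i,j$ equals $3$. Then $L=E_{ij}$. Both $\nabla I_1\cdot Ly$ and $\nabla I_2\cdot Ly$ are odd under $(y_1,y_2)\mapsto(-y_1,-y_2)$, whereas $|Fy^\perp|^2$ is even. So \eqref{hor} holds. Commutators of these shears give $\Id+sE_{12}$ and $\Id+sE_{21}$, so the shears generate $\mathrm{SL}_3(\R)$. Any two matrices with the same positive determinant can thus be joined by finitely many such paths.

\smallskip\noindent\textit{Stretching.}
Let $F=\mathrm{diag}(a,b,1)$. Then $\nabla I_2\cdot Ly=0$. Using $\overline{y_1^4}=\overline{y_2^4}=\frac38I_1^2$ and $\overline{y_1^2y_2^2}=\frac18I_1^2$, we get
\[
\overline{|Fy^\perp|^2(\nabla I_1\cdot Ly)}
=\frac{I_1^2}4\Big[\frac{\dot a}a(a^2+3b^2)+\frac{\dot b}b(3a^2+b^2)\Big]
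=\frac{I_1^2}4(a^2+b^2)\frac{\mathrm d}{\mathrm ds}\log\frac{(ab)^3}{a^2+b^2}.
\]
This vanishes for $a=e^{s}(\cosh2s)^{1/4}$ and $b=e^{-s}(\cosh2s)^{1/4}$, and then $\det F=(\cosh2s)^{1/2}$.

\smallskip
Start from $\Id$, stretch until the determinant is $8$, and go on to $2\,\Id$ by shears. Condition \eqref{hor} is unaffected by reparametrization, or by multiplying the path by a positive constant. So we may make the path smooth at its corners and multiply it by $\frac12$.
\end{proof}

We fix this path, \emph{in either of its two orientations}. Let $Q=(1,2)\times(-1,1)$, and for $k\in\Cr_c^\infty(Q)$ write $\phi_s=\Phi_{F(s)}[k]$. Constants written $C_k$ may depend on $k$. No constant depends on $s$, or on the parameters $n$ and $\ell$ below.

\subsection{Thin walls}

\begin{lemma}\label{walls}
There is $R_0>0$ with the following property. For each integer $n\geq2$ and each $s\in[0,1]$, there is a divergence-free $M_{n,s}\in\Cr_c^\infty(B_{R_0};\R^3)$ with $\|\nabla^iM_{n,s}\|_\infty\le Cn^{4+5i}$ for $i\le2$, such that for every $k\in\Cr_c^\infty(Q)$:
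\begin{enumerate}
\item[(a)] there is a divergence-free $\widetilde\phi_s\in\Cr_c^\infty(B_{R_0};\R^3)$, with support disjoint from that of $M_{n,s}$, such that $\|\widetilde\phi_s-\phi_s\|_2\le C_kn^{-2}$ and $\|\widetilde\phi_s\|_{\Cr^2}\le C_kn^{10}$;
\item[(b)] every divergence-free $\q\in\LL^2(\R^3)$ satisfies
\[
|(\partial_s\phi_s,\q)|\le C_k\big(n^{-1}\|\q\|_2+\||M_{n,s}|\q\|_2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth $1$-periodic function $\omega\geq0$ of mean $1$, supported within distance $n^{-4}$ of $\mathbb Z$, with $|\omega^{(i)}|\le Cn^{4+4i}$ for $i\le2$. Fix $\zeta\in\Cr_c^\infty((0,\infty)\times\R)$ equal to $1$ on $Q$, and set
\[
M_{n,s}=\Phi_{F(s)}\big[\zeta(I)\big(\omega(nI_1)+\omega(nI_2)\big)\big].
\]
These fields are supported in a fixed ball and satisfy the stated derivative bounds.

(a) Take a smooth $1$-periodic $\chi$ with values in $[0,1]$ and $|\chi^{(i)}|\le Cn^{4i}$ for $i\le2$. We require that $\chi=0$ within distance $2n^{-4}$ of $\mathbb Z$, and $\chi=1$ beyond distance $3n^{-4}$. Put $\widetilde\phi_s=\Phi_{F(s)}[k(I)\chi(nI_1)\chi(nI_2)]$. The difference $\widetilde\phi_s-\phi_s$ is bounded by $C_k$ and is supported on a set of measure $O(n^{-4})$. This gives (a).

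(b) Write $F=F(s)$ and $\Omega(y)=F^{\top}(\partial_s\phi_s)(Fy)$. By \eqref{dphi}, $\Omega$ is supported in $K=I^{-1}(\operatorname{supp}k)$, which is rotation invariant and stays away from the axis. By Lemma \ref{path}, $\Omega\cdot y^\perp$ has mean zero on each circle. Integrating it in the angular variable gives a smooth function $a_0$, supported in $K$, with $y^\perp\cdot\nabla a_0=\Omega\cdot y^\perp$. Off the axis, the vectors $y^\perp,\nabla I_1,\nabla I_2$ form an orthogonal frame. Hence
\[
\Omega=\nabla a_0+a_1\nabla I_1+a_2\nabla I_2,
\]
where $a_1,a_2$ are smooth, supported in $K$, and bounded in $\Cr^1$ by $C_k$.

Let $\Sigma(t)=\int_0^t(1-\omega)$. This function is periodic and $|\Sigma|\le1$. For $i=1,2$,
\[
a_i\nabla I_i=\nabla\big(n^{-1}a_i\Sigma(nI_i)\big)-n^{-1}\Sigma(nI_i)\nabla a_i+a_i\,\omega(nI_i)\nabla I_i .
\]
On $K$ we have $\omega(nI_i(y))\le C|M_{n,s}(Fy)|$. So, up to the gradient of a test function, $\Omega$ is supported in $K$ and bounded by $C_k(n^{-1}+|M_{n,s}(Fy)|)$. Finally,
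\[
(\partial_s\phi_s,\q)=\det F\int\Omega(y)\cdot F^{-1}\q(Fy)\dd y,
\]
and $F^{-1}\q(F\,\cdot)$ is divergence free. The gradient drops out, and the Cauchy--Schwarz inequality gives (b).
\end{proof}

\subsection{Changing the scale}
Fix $x_*\in\Dom$ and $\bar u\in\mathrm D(\A)$. From now on constants may depend on $\bar u$. Let $T_\ell$ be the isometry of $\LL^2(\R^3)$ given by
\[
T_\ell\phi(x)=\ell^{-3/2}\phi\big((x-x_*)/\ell\big).
\]

\begin{proposition}\label{stage}
Let $n\geq2$ and $0<\ell\le1$, with $B(x_*,R_0\ell)\subset\Dom$, and put $d=(n^{-11}+2n^{-23})\ell^2$. There is a divergence-free field $w\in\Cr_c^\infty(B(x_*,R_0\ell)\times(0,d);\R^3)$ with the following properties. The force
\[
\boldsymbol e=w'+\Lambda w+\cN(\bar u+w)-\cN(\bar u)
\]
satisfies
\begin{equation}\label{force}
\|\boldsymbol e(t)\|_2\le Cn^{35}\ell^{-3/2},\qquad\|\boldsymbol e(t)\|_{\V'}\le Cn^{35}\ell^{-1/2}.
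\end{equation}
For every $k\in\Cr_c^\infty(Q)$, the propagator associated with $\m=\bar u+w$ satisfies
\begin{equation}\label{move}
\|U(d,0)T_\ell\phi_0-T_\ell\phi_1\|_2\le C_k/n .
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1: Definition of $w$.}
Divide $(0,d)$ into $n$ equal intervals. On the $i$-th one, put $s=i/n$ and
\[
w(x,t)=\chi_i(t)\,n^7\ell^{-1}M_{n,s}\big((x-x_*)/\ell\big).
\]
Here $\chi_i$ is a smooth cutoff, compactly supported in that interval, with $|\chi_i'|\le Cn^{24}\ell^{-2}$. It rises from $0$ to $1$ in time $n^{-24}\ell^2$, stays equal to $1$ for a time $\tau=n^{-12}\ell^2$, and falls back to $0$ in time $n^{-24}\ell^2$. Then
\[
|\nabla^jw|\le Cn^{11+5j}\ell^{-1-j}\quad(j\le2),\qquad|w'|\le Cn^{35}\ell^{-3}.
\]
Before projection, all the terms of $\boldsymbol e$ are supported in $B(x_*,R_0\ell)$. They are bounded pointwise by $Cn^{35}\ell^{-3}$, except for $(w\cdot\nabla)\bar u$, whose $\LL^2$ norm is at most $Cn^{11}\ell^{-1}$. This gives the first bound in \eqref{force}. The second follows from $\V\subset\LL^6$, since $\|\cdot\|_{6/5}\le C\ell\|\cdot\|_2$ on that ball.

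\smallskip\noindent\textit{Step 2: Switching on and off.}
The same bounds give $\|\cL_{\m(t)}T_\ell\phi_{s'}\|_2\le C_kn^{22}\ell^{-2}$ for all $t$ and $s'$. By \eqref{duh}, each rise or fall moves $T_\ell\phi_{s'}$ by at most $C_kn^{-2}$.

\smallskip\noindent\textit{Step 3: The projection.}
While $\chi_i=1$, the state is a fixed field $u=\bar u+w$, and the propagator over this period is $P=e^{-\tau\cL_u}$. The supports of $w$ and $T_\ell\widetilde\phi_s$ are disjoint, so
\[
\|\cL_uT_\ell\widetilde\phi_s\|_2=\|\cL_{\bar u}T_\ell\widetilde\phi_s\|_2\le C_kn^{10}\ell^{-2}.
\]
By \eqref{duh} and Lemma \ref{walls}(a),
\begin{equation}\label{keep}
\|PT_\ell\phi_s-T_\ell\phi_s\|_2\le C_kn^{-2}.
\end{equation}
Next let $\psi\in\HH$ be a unit vector and $\q=P^*\psi$. By \eqref{smooth},
\[
\||w|\q\|_2\le\||u|\q\|_2+\|\bar u\|_\infty\le Cn^6\ell^{-1}.
\]
In other words, $\||M_{n,s}|T_\ell^{-1}\q\|_2\le C/n$. The extension of $\q$ by zero is divergence free, so Lemma \ref{walls}(b) gives $|(T_\ell\partial_s\phi_s,\q)|\le C_k/n$. As $\psi$ is arbitrary,
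\begin{equation}\label{kill}
\|PT_\ell\partial_s\phi_s\|_2\le C_k/n .
\end{equation}
By Taylor's formula, $\|\phi_{s-1/n}-\phi_s+n^{-1}\partial_s\phi_s\|_2\le C_kn^{-2}$. Combining this with \eqref{keep} and \eqref{kill}, we get $\|PT_\ell\phi_{s-1/n}-T_\ell\phi_s\|_2\le C_kn^{-2}$.

In view of Step 2, the $i$-th interval therefore carries $T_\ell\phi_{(i-1)/n}$ to $T_\ell\phi_{i/n}$ with an error at most $C_kn^{-2}$. The propagators are contractions, so the $n$ errors add up to \eqref{move}.
\end{proof}

By \eqref{norm}, one orientation of the path approximately sends $T_\ell\Phi_\Id[k]$ to $T_{\ell/2}\Phi_\Id[k]$, and the other does the reverse. We call the corresponding fields $w$ a \emph{compression} and an \emph{expansion}. Neither depends on $k$.

\section{Non-uniqueness and first-order necessary optimality conditions}\label{s6}

\subsection{Construction of the singular controls}
Let $\f^0\in\Cr([0,T];\HH)$ and $\m^0=S(\f^0)$. By Proposition \ref{reg}, we can choose $t_0\in(0,T)$ with $\bar u:=\m^0(t_0)\in\mathrm D(\A)$. For $0<\vartheta<T-t_0$, insert a pause of length $\vartheta$:
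\[
\bar\m(t)=\m^0(t)\ \ (t\le t_0),\qquad\bar\m(t)=\bar u\ \ (t_0\le t\le t_0+\vartheta),\qquad\bar\m(t)=\m^0(t-\vartheta)\ \ (t\geq t_0+\vartheta).
\]
Then $\bar\m=S(\bar\f)$, where $\bar\f\in\Lr^\infty\HH$ equals $\Lambda\bar u+\cN(\bar u)$ during the pause. Moreover, $\bar\f\to\f^0$ in $\Lr^2\HH$ as $\vartheta\to0$.

We apply Proposition \ref{stage} with $\ell=2^{-j}$ and $n=j^2$, and call the resulting duration $d_j$. Put $D_j=T_{2^{-j}}$, $t_*=t_0+\vartheta/2$ and $t_j^\pm=t_*\pm\sum_{i\geq j}d_i$. Then
\begin{equation}\label{gap}
j^{-22}4^{-j}\le|t_j^\pm-t_*|\le4j^{-22}4^{-j}.
\end{equation}
Take $j_0\ge2$ so large that $B(x_*,2^{-j_0}R_0)\subset\Dom$ and $t_0<t_{j_0}^-<t_{j_0}^+<t_0+\vartheta$. For $j\geq j_0$, place the compression $w_j^-$ on $(t_j^-,t_{j+1}^-)$ and the expansion $w_j^+$ on $(t_{j+1}^+,t_j^+)$. Let $\boldsymbol e_j^\pm$ be their forces. For integers $N,N'>j_0$, define
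\[
\m^{N,N'}=\bar\m+\sum_{j_0\le j<N}w_j^-+\sum_{j_0\le j<N'}w_j^+,\qquad
\f^{N,N'}=\bar\f+\sum_{j_0\le j<N}\boldsymbol e_j^-+\sum_{j_0\le j<N'}\boldsymbol e_j^+ .
\]
The time supports of the blocks are disjoint, so $\m^{N,N'}=S(\f^{N,N'})$. Also $\f^{N,N'}\in\Lr^\infty\HH$. By \eqref{force},
\begin{equation}\label{sum}
\|\boldsymbol e_j^\pm\|_{\Lr^p\HH}\le Cj^{70}2^{-j(2/p-3/2)},\qquad\|\boldsymbol e_j^\pm\|_{\Lr^2\V'}\le Cj^{70}2^{-j/2}.
\end{equation}
Hence, as $N,N'\to\infty$, the controls $\f^{N,N'}$ converge to some $\f$ in $\Lr^2\V'$ and in $\Lr^p\HH$ for all $p<4/3$. Bound \eqref{log} follows from \eqref{force} and \eqref{gap}. By \eqref{lipest}, $\m^{N,N'}\to\m:=S(\f)$ in $\X\cap\Lr^4\LL^4$.

Summing \eqref{move} over the blocks, we obtain, for $\phi=\Phi_\Id[k]$ with $k\in\Cr_c^\infty(Q)$ and for $j_0\le i\le j$,
\begin{equation}\label{cascade}
\|U(t_j^-,t_i^-)D_i\phi-D_j\phi\|_2+\|U(t_i^+,t_j^+)D_j\phi-D_i\phi\|_2\le C_k/i .
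\end{equation}
The constant does not depend on $j_0$. Fix one such field $\phi_*$ with $\|\phi_*\|_2=1$. We also require $j_0$ to be so large that, for $\phi=\phi_*$ and $i=j_0$, the right-hand side of \eqref{cascade} is at most $\varepsilon_0:=1/200$.

Let $\mathcal E$ consist of the controls $\f$ obtained when $\f^0$ runs through a countable dense subset of $\Cr([0,T];\HH)$, $\vartheta$ through a sequence tending to zero, and $j_0$ through all sufficiently large integers. By \eqref{sum}, $\f\to\bar\f$ in $\Lr^p\HH$ as $j_0\to\infty$, for each $p<4/3$. So $\mathcal E$ is dense in each of these spaces.

\subsection{Proof of Theorem \ref{thmA}}
\textit{Step 1: Proof of (i).}
By Lemma \ref{comp} and linearity, it suffices to find infinitely many linearly independent weak solutions of \eqref{adj} with $\h=0$. For $\phi=\Phi_\Id[k]$ with $k\in\Cr_c^\infty(Q)$, set
\[
\q^j(t)=U(t_j^-,t)^*D_j\phi\quad(0<t\le t_j^-),\qquad\q^j(t)=0\quad(t>t_j^-).
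\]
This is well defined because $\m\in\Lr^4(\tau,t_j^-;\V)$ for every $\tau>0$. The energy identity gives $E_\m(\q^j)\le C\|\phi\|_2^2$. For $\z\in\mathcal Z$, identity \eqref{dual} gives
\[
\int_0^T\langle\z'+\cL_\m\z,\q^j\rangle\dd t=(\z(t_j^-),D_j\phi).
\]
The right-hand side tends to zero, since $D_j\phi\rightharpoonup0$ in $\HH$. Any weak limit point $\q_\phi$ of $(\q^j)$ in $\Lr^2\V$ is therefore a weak solution with $\h=0$.

Fix $i\ge j_0$. The functions $\q^j$, $j\geq i$, are bounded in $\mathrm H^1(t_0,t_i^-;\V')$, so $\q^j(t_i^-)\rightharpoonup\q_\phi(t_i^-)$ in $\HH$ along the chosen subsequence. For a second field $\phi'=\Phi_\Id[k']$ we have
\[
(\q^j(t_i^-),D_i\phi')=(D_j\phi,U(t_j^-,t_i^-)D_i\phi').
\]
By \eqref{cascade}, this differs from $(\phi,\phi')$ by at most $C_{k'}\|\phi\|_2/i$. Letting first $j$ and then $i$ tend to infinity, we find
\[
\lim_{i\to\infty}(\q_\phi(t_i^-),D_i\phi')=(\phi,\phi').
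\]
An infinite orthonormal family of fields $\phi$ thus produces linearly independent solutions $\q_\phi$.

\smallskip\noindent\textit{Step 2: Proof of (ii).}
Put $\psi=D_{j_0}\phi_*$. Let $\chi$ be smooth, with $\chi(t_0)=\chi(t_0+\vartheta)=0$ and $\chi(t_{j_0}^\pm)=1$. Define $\g,\h_0\in\Lr^\infty\HH$ by
\[
\g=(\chi'\psi+\chi\cL_{\bar u}\psi)\mathbf 1_{(t_0,\,t_{j_0}^-)},\qquad
\h_0=(-\chi'\psi+\chi\cL_{\bar u}^*\psi)\mathbf 1_{(t_{j_0}^+,\,t_0+\vartheta)}.
\]
By Remark \ref{ident}, $\z^{N,N'}=S'(\f^{N,N'})\g$ equals $\psi$ at time $t_{j_0}^-$, and afterwards it solves the homogeneous linearized system. By \eqref{cascade},
\begin{equation}\label{conc}
\|\z^{N,N'}(t_N^-)-D_N\phi_*\|_2\le\varepsilon_0 .
\end{equation}
Suppose that the quotients in (ii) converge to some $\z$ in $\Cr([0,T];\HH)$. Since $\f=\f^{N,N}$ on $(0,t_N^-)$, we have $\z=\z^{N,N}$ on $[0,t_N^-]$. Hence $(\z(t_N^-),D_N\phi_*)\geq1-\varepsilon_0$ for all $N$. This is impossible, because $\z(t_N^-)\to\z(t_*)$ strongly and $D_N\phi_*\rightharpoonup0$.

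\smallskip\noindent\textit{Step 3: Proof of (iii).}
Take $N'\in\{N,N+1\}$. On $[t_N^-,t_{N'}^+]$ we have $\m^{N,N'}=\bar u$, and $\|\cL_{\bar u}D_N\phi_*\|_2\le C4^N$. By \eqref{duh}, \eqref{gap} and \eqref{conc},
\[
\|\z^{N,N'}(t_{N'}^+)-D_N\phi_*\|_2\le\varepsilon_0+CN^{-22}.
\]
The operator $U_+=U(t_{j_0}^+,t_{N'}^+)$ is a contraction, so \eqref{cascade} gives
\[
\|U_+^*\psi-D_{N'}\phi_*\|_2^2\le2-2(\psi,U_+D_{N'}\phi_*)\le2\varepsilon_0 .
\]
By \eqref{dual}, $\int_0^T(\h_0,\z^{N,N'})\dd t=(\z^{N,N'}(t_{j_0}^+),\psi)=(\z^{N,N'}(t_{N'}^+),U_+^*\psi)$. For large $N$ we conclude that
\begin{equation}\label{trans}
\Big|\int_0^T(\h_0,\z^{N,N'})\dd t-(D_N\phi_*,D_{N'}\phi_*)\Big|\le\frac14 .
\end{equation}
The inner product $(D_N\phi_*,D_{N'}\phi_*)$ is $1$ when $N'=N$. It is $0$ when $N'=N+1$, because $\phi_*$ is supported in $\{1<|y|<2\}$.

Along a subsequence, $\z^{N,N+\iota}\rightharpoonup\z_\iota$ in $\Lr^2\HH$ for $\iota=0,1$. By \eqref{trans}, $\z_0\neq\z_1$. Given a target, let $\q^{N,N'}$ be the adjoint state of $\f^{N,N'}$. By \eqref{dualS},
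\begin{equation}\label{limits}
\J_0'(\f^{N,N+\iota})\g=\int_0^T(\g,\q^{N,N+\iota})\dd t\longrightarrow\int_0^T(\m-\m_d,\z_\iota)\dd t .
\end{equation}
The two limits differ unless $\m_d$ lies in the closed affine hyperplane $\int_0^T(\m-\m_d,\z_0-\z_1)\dd t=0$. By Lemma \ref{comp}, further subsequences of $\q^{N,N}$ and $\q^{N,N+1}$ converge in $\Lr^2\HH$ to adjoint states of $\f$. For $\m_d$ off the hyperplane, these are different by \eqref{limits}.

\smallskip\noindent\textit{Step 4: The cost is nowhere of class $\Cr^1$.}
By Baire's theorem, the targets that avoid the hyperplanes of all $\f\in\mathcal E$ form a dense $G_\delta$ set. Every nonempty open subset of $\Lr^p\HH$, $p<4/3$, contains some $\f\in\mathcal E$. For such a target, \eqref{limits} shows that the derivative of $\J_0$ in the direction $\g$ has two different limits at $\f$. \qed

\subsection{Proof of Theorem \ref{thmC}}
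(i) Let $\mathcal Q$ be the set of adjoint states $\q$ of the minimizer $\f$ that satisfy
\[
E_{S(\f)}(\q)\le C_1\|S(\f)-\m_d\|_{\Lr^2\LL^2}^2+1 .
\]
This set is convex. By Lemma \ref{comp}, it is nonempty and compact in $\Lr^{p/(p-1)}\HH$.

Fix $\boldsymbol v\in\mathcal F_{ad}$. For $0<\rho<1$, choose $\f_\rho,\g_\rho\in\Cr([0,T];\HH)$ within distance $\rho^2$ of $\f$ and $\boldsymbol v-\f$, respectively, in $\Lr^p\HH$. Since $\J$ is Lipschitz on bounded sets and $\f$ is a minimizer, $\J(\f_\rho+\rho\g_\rho)-\J(\f_\rho)\geq-C\rho^2$. By Theorem \ref{thmB} and the mean value theorem, some control $\widehat\f_\rho$ between $\f_\rho$ and $\f_\rho+\rho\g_\rho$, with adjoint state $\q_\rho$, satisfies
\[
\int_0^T(\g_\rho,\q_\rho+\lambda\widehat\f_\rho^{\,\star})\dd t\geq-C\rho .
\]
Let $\rho\to0$. Estimate \eqref{lipest} and Lemma \ref{comp} give $\q\in\mathcal Q$ with
\[
G(\boldsymbol v,\q):=\int_0^T(\boldsymbol v-\f,\q+\lambda\f^\star)\dd t\geq0 .
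\]
So far $\q$ may depend on $\boldsymbol v$. The function $G$ is continuous and affine in each variable, both sets are convex, and $\mathcal Q$ is compact. The minimax theorem \cite{Sion} therefore gives
\[
\max_{\q\in\mathcal Q}\inf_{\boldsymbol v\in\mathcal F_{ad}}G=\inf_{\boldsymbol v\in\mathcal F_{ad}}\max_{\q\in\mathcal Q}G\geq0,
\]
which is \eqref{VI}.

(ii) By Theorem \ref{thmA}(i), system \eqref{adj} with $\h=0$ has linearly independent weak solutions $\q_1,\dots,\q_l$. Also $\f\ne0$, by Theorem \ref{thmB}. Consider the conditions
\[
\det\Big(\int_0^T(\g_i,\q_j)\dd t\Big)_{i,j=1}^l\neq0,\qquad\int_0^T(\g_1,\f^\star)\dd t\neq0 .
\]
Both expressions are nonzero continuous polynomials on $(\Lr^2\HH)^l$, so the conditions define a dense open set. Take $(\g_1,\dots,\g_l)$ in this set, and let $\m_d$ and $\lambda$ be arbitrary. By adding a combination of the $\q_j$ to any adjoint state, we obtain an adjoint state $\q$ with $\int_0^T(\g_i,\q+\lambda\f^\star)\dd t=0$ for all $i$. Then \eqref{VI} holds with equality. On the other hand, by \eqref{lipest},
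\[
\J(\f+\rho\g_1)-\J(\f)\le C|\rho|+\lambda\rho\int_0^T(\g_1,\f^\star)\dd t+o(|\rho|),
\]
with $C$ independent of $\lambda$. If $\lambda$ is large and $\rho$ is small with the appropriate sign, the right-hand side is at most $-|\rho|$. \qed

\subsection{Proof of Theorem \ref{thmD}}
Fix one of the constructions above and take $\h=\h_0$. Let $\q$ be the weak solution of \eqref{adj} for the state $\m^{N,N}$, and let $U$ be the propagator of this state. Then $\q(t_{j_0}^+)=\psi$, and $\q(t)=U(t_{j_0}^+,t)^*\psi$ at earlier times. For large $N$ and $t\in[t_N^-,t_N^+]$, estimates \eqref{duh}, \eqref{gap} and \eqref{cascade} give
\[
(\q(t),D_N\phi_*)=(\psi,U(t_{j_0}^+,t)D_N\phi_*)\geq1-\varepsilon_0-CN^{-22}\geq\tfrac12 .
\]
By H\"older's inequality, $\|\q(t)\|_r\geq c\,2^{N(3/2-3/r)}$ at these times. Using \eqref{gap} and \eqref{sum}, we get
\[
\|\q\|_{\Lr^r\LL^r}\geq cN^{-22/r}\big(2^{N/2}\big)^{3-10/r},\qquad\|\f^{N,N}\|_{\Lr^2\HH}\le C_2N^{70}2^{N/2}.
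\]
Let $N$ be the largest integer with $C_2N^{70}2^{N/2}\le R$, and put $\f_R=\f^{N,N}$. Then $N\le C\log R$ and $2^{N/2}\geq cR(\log R)^{-70}$. Since $22/r+70(3-10/r)\le210$, the theorem follows. \qed

\begin{remark}
The adjoint state used in Theorem \ref{thmC}(ii) lies in the class \eqref{class}, but it need not satisfy the quantitative bound \eqref{apriori}. Imposing that bound does not restore uniqueness, because both adjoint states in Theorem \ref{thmA}(iii) satisfy it. Our results do not decide whether the scalar function $\J_0$ has directional derivatives at the points of $\mathcal E$.
\end{remark}

\end{document}
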